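# A Dichotomy for Closed Semialgebraic Reachability Constraints in Absorbing Interval Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider interval Markov chains with closed intervals, all of whose refinements are almost surely absorbed in one of $d$ targets. We ask whether the vector of the $d$ reachability probabilities can be made to lie in a fixed closed semialgebraic set $S$ defined over the rationals, and we determine the complexity for every such $S$, in every dimension. The problem is $\mathbf{NP}$-complete if $S$ contains a *hollow arc*: an algebraic arc such that the relative interior of its convex hull misses $S$. Otherwise it is in $\mathbf{P}$. It is decidable which case applies. The same dichotomy holds for bounded linear programs with one fixed closed semialgebraic constraint.

The algorithm rests on a geometric theorem: a closed semialgebraic set has finite Helly number if and only if it has no hollow arc. From dimension three onwards, such sets need not be finite unions of convex sets. As an application, we show that a single edge equality constraint makes reachability $\mathbf{NP}$-hard in acyclic augmented interval Markov chains.

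## I. Introduction

An *interval Markov chain (IMC)* [14] describes a stochastic system whose transition probabilities are known only up to intervals. Under the once-and-for-all interpretation, it stands for the set of all Markov chains which respect these intervals. The basic question is whether one of them reaches a target with a given probability, and this can be answered in polynomial time by linear programming [8].

Linearity is lost once the uncertain quantities depend on one another. Chonev [9] introduced *augmented interval Markov chains (AIMCs)*, in which chosen pairs of edges must have equal probability. He proved that reachability becomes hard for $\mathbf{NP}$ and for the square-root sum problem, but is in $\mathbf{P}$ when only a constant number of edges are uncertain. The polynomial bound was extended to Markov chains with a constant number of parameters in [13]. With arbitrarily many parameters the problem is $\exists\mathbb{R}$-complete, whilst for Markov decision processes with a constant number of parameters it is in $\mathbf{NP}$ [15].

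There are thus two sources of tractability. Linear programming handles many independent unknowns, and the theory of the reals handles arbitrary polynomial relations among a few. To find out when the two can be combined, we allow any number of uncertain edges and impose one fixed relation $S$ on the probabilities of reaching $d$ targets. Throughout, $S$ is closed and semialgebraic, the intervals are closed, and every refinement reaches the targets almost surely. In algorithmic statements, $S$ is defined over $\mathbb{Q}$.

We obtain three results. First, the problem is $\mathbf{NP}$-complete if $S$ has a hollow arc and is in $\mathbf{P}$ otherwise, and this criterion is decidable (Theorem 14). Hardness holds for acyclic IMCs, whilst the algorithm applies to every bounded linear program. Second, $S$ has no hollow arc exactly when it satisfies a Helly theorem (Theorem 4). This is the main step, since such sets cannot always be cut into finitely many convex pieces (Remark 9). Third, for every constant $k\geq1$, reachability in absorbing AIMCs with $k$ equality constraints is $\mathbf{NP}$-complete (Corollary 16). We do not classify other relations imposed directly on transition probabilities.

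Earlier work treats particular constraints. Linear constraints on several reachability probabilities are tractable, although the set of achievable vectors can have superpolynomially many vertices [10]. For general linear programs, minimising a quadratic with one negative eigenvalue [17] or a product of two linear functions [16] is $\mathbf{NP}$-hard. The closest general result we know is that of Bodirsky, Jonsson and von Oertzen [6], who prove $\mathbf{NP}$-hardness for every semialgebraic relation which is not essentially convex. There the relation may be used any number of times, so even a two-point set is hard. Helly numbers of subsets of $\mathbb{R}^d$ are studied in [1], [11], and Basu and Oertel [2] use them to bound the oracle complexity of optimisation.

Our proofs borrow several ideas. Lemma 6 is a weak form of Pór's universality theorem [18], and Lemma 7 comes from the stair-convexity of Bukh, Matoušek and Nivasch [7]. The repeated folding in Lemma 12 is the device of Ben-Tal and Nemirovski [4] and of Yarotsky [21]. Polygons generated by programs like those in Lemma 12 were studied by Hrubeš and Yehudayoff [12]. We prove the versions we need.

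## II. Preliminaries

### A. Markov chains

An IMC $\mathcal{M}=(V,\Delta)$ assigns to each pair of vertices a closed interval $\Delta(u,v)\subseteq[0,1]$ with rational endpoints. A Markov chain $M=(V,\delta)$ with real transition probabilities *refines* $\mathcal{M}$ if $\delta(u,v)\in\Delta(u,v)$ for all $u,v$. We write $[\mathcal{M}]$ for the set of refinements and assume it is non-empty. An AIMC also carries *equality constraints* $\delta(u,v)=\delta(u',v')$, which its refinements must obey.

Our IMCs have sinks $t_1,\dots,t_d$, called *targets*, and an initial vertex $s$ which is not a target. An IMC is *absorbing* if, in every refinement, the targets are reached almost surely from every vertex. To check this, start from the set of non-targets and repeatedly delete any vertex which admits no distribution supported in the current set. The IMC is absorbing if and only if nothing remains.

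An IMC is *acyclic* if its only cycles are the loops on the targets, in which case it is absorbing. An IMC with known structure, in the sense of [9], becomes absorbing once the vertices which cannot reach a target are merged into one further target.

The *outcome* of a refinement $M$ of an absorbing IMC is
$$p(M)=\big(\mathbb{P}^M(s\twoheadrightarrow t_1),\dots,\mathbb{P}^M(s\twoheadrightarrow t_d)\big).$$
It lies in the simplex $\Sigma_d$ of probability vectors in $\mathbb{R}^d$. For a fixed set $S$ we study two problems. Polytopes are always bounded.

- $\mathrm{Reach}(S)$, for $S\subseteq\Sigma_d$: given an absorbing IMC $\mathcal{M}$, is $p(M)\in S$ for some $M\in[\mathcal{M}]$?
- $\mathrm{LP}(S)$, for $S\subseteq\mathbb{R}^d$: given a polytope $Q\subseteq\mathbb{R}^n$ by rational linear inequalities, and a rational affine map $\pi:\mathbb{R}^n\to\mathbb{R}^d$, does $\pi(Q)$ meet $S$?

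The first reduces to the second by the usual flow formulation (cf. [10]).

**Lemma 1.** *From an absorbing IMC one can compute in polynomial time $Q$ and $\pi$ such that $\pi(Q)$ is its set of outcomes. In particular, this set is convex.*

*Proof.* Take a variable $f(u,v)\geq0$ for each non-target $u$ and each $v$, and write $f(u)=\sum_v f(u,v)$. Define $Q$ by
$$f(u)=[u=s]+\sum_w f(w,u),\qquad f(u)\min\Delta(u,v)\leq f(u,v)\leq f(u)\max\Delta(u,v),$$
and let $\pi(f)_i=\sum_w f(w,t_i)$. The expected numbers of edge traversals in any refinement form a point of $Q$, which $\pi$ maps to its outcome.

Conversely, given $f\in Q$, put $\delta(u,v)=f(u,v)/f(u)$ if $f(u)>0$, and use any admissible distribution otherwise. This refinement is absorbing, so its balance equations have a unique solution. Hence $f$ is its vector of expected traversals. That vector is continuous on the compact set $[\mathcal{M}]$, so $Q$ is bounded. ∎

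### B. First-order theory of the reals

A set $S\subseteq\mathbb{R}^d$ is *semialgebraic* if it is a Boolean combination of polynomial inequalities. It is *defined over $\mathbb{Q}$* if the coefficients can be taken rational. Its *format* consists of $d$, the number of polynomials and their degrees, but not their coefficients. A map is *Nash* if it is analytic and has a semialgebraic graph. We use the following standard facts [3], [5], [19].

**Theorem 2.**

1. *The theory of the reals has effective quantifier elimination, and true existential statements over $\mathbb{Q}$ have real algebraic witnesses. A set defined by a fixed formula from real parameters and sets of bounded format has bounded format.*
2. *Existential sentences of bounded degree in a bounded number of variables are decidable in polynomial time.*
3. *A subset of $\mathbb{R}$ of bounded format has boundedly many components. For a subset of $\mathbb{R}^2$ of bounded format, the first axis splits into boundedly many points and open intervals. Over each interval there are boundedly many Nash functions $\xi_1<\dots<\xi_r$ such that the set is a union of some of their graphs and some of the bands they delimit.*
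4. *A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic function of one variable is Nash outside a finite set.*
5. *(Łojasiewicz) If $f,g$ are continuous semialgebraic functions on a compact set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|f|\geq c|g|^\nu$ for some $c,\nu>0$.*

We also use Ramsey's theorem. Given finitely many properties of increasing tuples of indices, every sufficiently long sequence has a subsequence of prescribed length on which each property holds for all tuples or for none. The length required depends only on the prescribed length and on the number and arities of the properties. We call this *making the properties homogeneous*.

### C. Hollow arcs and shadows

An *arc* is a non-constant map $\gamma:[a,b]\to\mathbb{R}^d$ which is Nash on a neighbourhood of $[a,b]$. We also write $\gamma$ for its image, and $\operatorname{ri}$ for relative interior.

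**Definition 3.** An arc $\gamma\subseteq S$ is *hollow* in $S$ if $\operatorname{ri}\operatorname{conv}\gamma$ is disjoint from $S$.

For example, a circular arc is hollow in its circle and in the closed exterior of the circle, but not in the disc. Straight arcs are never hollow. By analyticity, every infinite subset of an arc has the same affine hull as the arc. It follows that subarcs of hollow arcs are hollow, and that an arc with infinitely many points in one convex subset of $S$ is not hollow.

A *projective map* on a polytope $D$ is an affine map divided by an affine function which is positive on $D$. On each segment it is either constant or a homeomorphism onto a segment. Hence it commutes with convex hulls, sends the relative interior of a convex set into that of its image, and pulls convex sets back to convex sets.

A *shadow* of a closed set $S$ is a set $\varphi(S\cap D)$, where $D$ is a polytope and $\varphi$ is projective on $D$. Real coefficients are allowed. Shadows are compact, and a shadow of a shadow of $S$ is a shadow of $S$. We call $S$ *tame* if none of its shadows in $\mathbb{R}^2$ has a hollow arc. Shadows of tame sets are therefore tame.

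The *Helly number* of $S$ is the least $h$ with the following property, or $\infty$ if there is none. A finite family of convex sets has a common point in $S$ whenever each subfamily of at most $h$ sets does.

## III. Sets without hollow arcs

Having no hollow arc is a condition on arbitrarily short curves. In this section we show that it controls how $S$ meets every convex set, however complicated.

**Theorem 4.** *For a closed semialgebraic set $S\subseteq\mathbb{R}^d$, the following are equivalent:*

1. *$S$ has no hollow arc;*
2. *$S$ is tame;*
3. *$S$ has finite Helly number.*

*If they hold, then there is an $N$, depending only on the format of $S$, such that $\ell(S\cap P)$ has fewer than $N$ components for every convex set $P$ and every affine function $\ell$.*

We need four lemmas. The first settles the planar case.

**Lemma 5.** *A compact semialgebraic set $T\subseteq\mathbb{R}^2$ with no hollow arc is a union of convex sets whose number is bounded in terms of its format.*

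*Proof.* Apply Theorem 2(3). Over each of the points, $T$ consists of boundedly many segments. Over each interval, it is a disjoint union of boundedly many bands $f(x)\leq y\leq g(x)$, with $f\leq g$ Nash.

Suppose $g''(x_0)>0$. The interior of the convex hull of a short piece of the graph of $g$ near $x_0$ lies above this band and below the next, so that piece is hollow. Hence $g$ is concave. Likewise $f$ is convex, so each band is convex. ∎

For higher dimensions we use *ratio coordinates* on the positive orthant $\mathbb{R}^e_{>0}$:
$$\langle r_1,\dots,r_e\rangle=(r_1,\;r_1r_2,\;\dots,\;r_1r_2\cdots r_e).$$
Varying one ratio traces a straight segment. For compact intervals $I_k\subseteq\mathbb{R}_{>0}$, the *box* $\langle I_1,\dots,I_e\rangle$ is a polytope.

Given a sequence $x_1,x_2,\dots$ in the orthant, write $r_k(i)$ for the $k$-th ratio of $x_i$. The sequence is *steep* if $r_k(i+1)\geq8r_k(i)$ for all $i$ and $k$. Its *stair boxes* are the boxes
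$$\big\langle[r_1(i_1),r_1(j_1)],\dots,[r_e(i_e),r_e(j_e)]\big\rangle,\qquad i_1<j_1<i_2<\dots<i_e<j_e.$$

**Lemma 6.** *For all $d,L$ there is an $N$ with the following property. Every sequence of $N$ distinct points in $\mathbb{R}^d$ has a subsequence of length $L$ which is mapped to a steep sequence by an injective projective map $\varphi:D\to\mathbb{R}^e_{>0}$. Here $1\leq e\leq d$, and the format of the polytope $D$ is bounded in terms of $d$ alone.*

*Proof.* Make affine independence homogeneous for tuples of each size up to $d+2$. The points then span a flat of some dimension $e\geq1$, and any $e+1$ of them are independent. Identify the flat with $\{1\}\times\mathbb{R}^e$, and write an index for the corresponding vector. By making signs homogeneous and choosing the orientation, we may assume that all increasing $(e+1)$-tuples have positive determinant.

Let $1\leq k\leq e$. For an increasing tuple $(a_1,\dots,a_k,i,j,b_k,\dots,b_e)$, put
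$$[u,v]=\det(a_1,\dots,a_{k-1},u,v,b_{k+1},\dots,b_e).$$
For each $k$, make the following property homogeneous:
$$[a_k,j]\,[i,b_k]\geq2\,[a_k,i]\,[j,b_k].\tag{1}$$

We show that (1) holds for some tuple, and hence for all. Fix $a_1,\dots,a_{k-1}$ and $b_{k+1},\dots,b_e$, with five points $v_1,\dots,v_5$ between them in the sequence. The bracket is an alternating form on a two-dimensional quotient space. The linear form $[v_1,\cdot]+[\cdot,v_5]$ is positive on all five vectors. Rescale them so that it equals $1$, which does not affect (1). They now lie on a line in the quotient, so $[v_i,v_j]=\theta_j-\theta_i$ for some $\theta_1<\dots<\theta_5$.

Put $g_i=\theta_{i+1}-\theta_i$. The ratio of the two products in (1) is at least $1+g_2/g_3$ for $(v_1,\dots,v_4)$, and at least $1+g_3/g_2$ for $(v_2,\dots,v_5)$. One of these is at least $2$, as required.

Now let $a_1,\dots,a_e$ be the first $e$ points and $b_1,\dots,b_e$ the last $e$. Define affine functions
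$$m_k(x)=\det(a_1,\dots,a_k,x,b_{k+1},\dots,b_e),\qquad 0\leq k\leq e.$$
They are linearly independent, since $m_k$ is non-zero, vanishes at $a_1,\dots,a_k$, and for $k<e$ does not vanish at $a_{k+1}$. On the remaining points they are all at least some $\mu>0$. By (1), each ratio $m_k/m_{k-1}$ at least doubles from one such point to the next.

Keep every third of these points. Let $D$ be the part of the flat, inside a large cube, on which all $m_k\geq\mu$, and let $\varphi=(m_1,\dots,m_e)/m_0$. ∎

**Lemma 7.** *In a steep sequence, if $j_0<i_1<j_1<\dots<i_e<j_e$, then*
$$q=\langle r_1(i_1),\dots,r_e(i_e)\rangle\in\operatorname{conv}\{x_{j_0},\dots,x_{j_e}\}.$$

*Proof.* Give every point a zeroth coordinate $1$, and rescale the axes so that $q$ becomes the all-ones vector $\mathbf 1$. The coordinates of $x_{j_l}$ now grow by factors of at least $8$ up to position $l$, and then fall by such factors.

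Divide $x_{j_l}$ by its $l$-th coordinate. The resulting vectors are the columns of a matrix $I+E$, where $E$ has zero diagonal and $0\leq E_{kl}\leq8^{-|k-l|}$. The row sums of $E$ are at most $2/7$. Hence $(I+E)\lambda=\mathbf 1$ has a solution with $\|\lambda\|_\infty\leq7/5$, and every entry of $\lambda=\mathbf 1-E\lambda$ is at least $3/5$. So $q$ is a positive combination of the $x_{j_l}$, and the zeroth coordinate shows that its coefficients sum to $1$. ∎

The next lemma is the core of the argument.

**Lemma 8.** *Let $T\subseteq\mathbb{R}^e_{>0}$ be compact, semialgebraic and tame. Every steep sequence in $T$ which is long enough, in terms of the format of $T$, has a stair box contained in $T$.*

*Proof.* We use induction on $e$. For $e=1$, two of the points lie in the same component of $T$.

For $e=2$, Lemma 5 gives a convex subset of $T$ containing seven of the points, which we renumber $x_1,\dots,x_7$. By Lemma 7, the four corners of the trapezium $\langle[r_1(2),r_1(3)],[r_2(5),r_2(6)]\rangle$ lie in $\operatorname{conv}\{x_1,x_4,x_7\}$. So this stair box lies in $T$.

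Let $e\geq3$, and consider the statement
$$\langle r_1(i_1),\dots,r_{e-1}(i_{e-1}),\rho\rangle\in T\quad\text{for some }\rho\in[r_e(a),r_e(b)].\tag{2}$$
Make the following three properties homogeneous:

- (A) statement (2), for tuples $a<i_1<i_2<\dots<i_{e-1}<b$;
- (B) statement (2), for tuples $i_1<a<i_2<\dots<i_{e-1}<b$;
- (C) $\langle\{r_1(i_1)\},[r_2(i_2),r_2(j_2)],\dots,[r_e(i_e),r_e(j_e)]\rangle\subseteq T$, for tuples $i_1<i_2<j_2<\dots<i_e<j_e$.

Renumber the subsequence $x_1,\dots,x_L$. We show in turn that all three properties hold. The auxiliary sets below have formats bounded in terms of that of $T$, independently of $L$. We may therefore take $L$ large enough for each step.

*Step 1: (A) holds.* Restrict $T$ to $r_e(1)\leq r_e\leq r_e(L)$ and drop the last coordinate. This shadow of $T$ contains the truncations of $x_2,\dots,x_{L-1}$. By induction it contains one of their stair boxes. A corner of that box gives an instance of (A) with $a=1$ and $b=L$.

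*Step 2: (B) holds.* Suppose not. Fix $i_2,\dots,i_{e-1},b$ to be the last $e-1$ indices, and put
$$T'=\{\langle r,\rho\rangle:\langle r,r_2(i_2),\dots,r_{e-1}(i_{e-1}),\rho\rangle\in T\}.$$
This is a shadow of $T$, because deleting the middle ratios is a linear map on a box where they are fixed.

For each $u\geq 1$ with $3u<i_2$, property (A) holds with $(a,i_1)=(3u-2,3u-1)$, whilst (B) fails with $(i_1,a)=(3u-1,3u)$. Hence
$$\langle r_1(3u-1),\rho_u\rangle\in T'\quad\text{for some }\rho_u\in[r_e(3u-2),r_e(3u)].$$
These points form a steep sequence. By the case $e=2$, there are $u<u'<v<v'$ with
$$\langle[r_1(3u-1),r_1(3u'-1)],[\rho_v,\rho_{v'}]\rangle\subseteq T'.$$
Since $\rho_v\leq r_e(3v)\leq\rho_{v'}$, the point $\langle r_1(3u-1),r_e(3v)\rangle$ lies in $T'$. This is an instance of (B) with $(i_1,a)=(3u-1,3v)$, a contradiction.

*Step 3: (C) holds.* Consider the shadow
$$T''=\{\langle r_2,\dots,r_e\rangle:\langle r_1(1),r_2,\dots,r_e\rangle\in T\}.$$
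Cut the indices from $2$ onwards into consecutive blocks of length $e$. For a block running from $a$ to $b$, property (B) with $i_1=1$ gives a point of $T''$ with $r_k\in[r_k(a),r_k(b)]$ for all $k=2,\dots,e$. These points form a steep sequence, so by induction $T''$ contains one of their stair boxes.

If the side of this box for the ratio $r_k$ begins in the block ending at $b$, then it contains $[r_k(b),r_k(b+1)]$. Shrinking each side to this interval gives an instance of (C).

*Step 4.* Fix $i_2,j_2,\dots,i_e,j_e$ to be the last $2e-2$ indices. The set of all $r$ such that
$$\langle\{r\},[r_2(i_2),r_2(j_2)],\dots,[r_e(i_e),r_e(j_e)]\rangle\subseteq T$$
has boundedly many components. By (C), it contains $r_1(i)$ for every $i<i_2$. It therefore contains the interval between two of these values, which yields a stair box in $T$. ∎

*Proof of Theorem 4.* $(1)\Rightarrow(2)$. Let $\beta$ be hollow in a shadow $\varphi(S\cap D)$. By Theorem 2(4), after passing to a subarc we have $\beta=\varphi\circ\gamma$ for an arc $\gamma\subseteq S\cap D$. The set $\operatorname{ri}\operatorname{conv}\gamma$ lies in $D$ and is mapped into $\operatorname{ri}\operatorname{conv}\beta$, which misses the shadow. So $\gamma$ is hollow in $S$.

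$(2)\Rightarrow(3)$, and the final assertion. We claim that for some $N$ depending only on the format, any distinct $x_1,\dots,x_N\in S$ have two properties:

- (a) two disjoint subsets of them have convex hulls which share a point of $S$;
- (b) for some $n$, a path in $S\cap\operatorname{conv}\{x_1,\dots,x_N\}$ joins $\operatorname{conv}\{x_1,\dots,x_n\}$ to $\operatorname{conv}\{x_{n+1},\dots,x_N\}$.

Apply Lemma 6. The shadow $T=\varphi(S\cap D)$ is tame, has bounded format and contains a long steep sequence. Make the containment of stair boxes in $T$ homogeneous. By Lemma 8, we obtain a steep subsequence $z_1,\dots,z_{4e+2}$ all of whose stair boxes lie in $T$. As $\varphi$ is injective, it suffices to prove (a) and (b) for $T$ and this sequence. Write $q(i_1,\dots,i_e)=\langle r_1(i_1),\dots,r_e(i_e)\rangle$.

The point $q(3,6,\dots,3e)$ is a corner of a stair box, so it lies in $T$. By Lemma 7, it lies in the convex hulls of both $z_1,z_4,\dots,z_{3e+1}$ and $z_2,z_5,\dots,z_{3e+2}$. This proves (a).

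For (b), start at $q(2,4,\dots,2e)$. For $k=e,e-1,\dots,1$ in turn, raise the $k$-th ratio from $r_k(2k)$ to $r_k(2k+2e+1)$. At every corner of this polygonal path, the indices lie in $[2,4e+1]$ and successive indices differ by at least $2$. Hence every segment lies in a stair box, and by Lemma 7 every corner lies in the convex hull of the $z_i$. The same lemma places the start in $\operatorname{conv}\{z_1,\dots,z_{2e+1}\}$ and the end in $\operatorname{conv}\{z_{2e+2},\dots,z_{4e+2}\}$. The claim follows.

Radon's classical argument now bounds the Helly number. Let $C_1,\dots,C_r$ be convex, with $r\geq N$, and suppose that for each $i$ some $x_i\in S$ lies in every $C_j$ with $j\neq i$. If two of the $x_i$ coincide, that point lies in all the sets. Otherwise, for each $j$, one of the two subsets in (a) omits $x_j$, so their shared point lies in $C_j$. By induction on $r$, the Helly number is less than $N$.

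Next, suppose $\ell(S\cap P)$ has $N$ components. Pick $x_1,\dots,x_N\in S\cap P$ with increasing values of $\ell$, lying in distinct components. The image under $\ell$ of the path in (b) lies in $\ell(S\cap P)$ and covers $[\ell(x_n),\ell(x_{n+1})]$, a contradiction.

$(3)\Rightarrow(1)$. Let $\gamma$ be hollow, with affine hull of dimension $e$, and let $N>d$. Every proper subflat meets $\gamma$ in a finite set. So we can choose $X=\{x_1,\dots,x_N\}\subseteq\gamma$ with any $e+1$ points affinely independent. Following [11], put $C_i=\operatorname{conv}(X\setminus\{x_i\})$. Any $N-1$ of these sets share a point of $S$.

A relative boundary point of $\operatorname{conv}X$ has a unique representation as a convex combination of $X$, so it is missing from some $C_i$. Hence
$$\bigcap_iC_i\subseteq\operatorname{ri}\operatorname{conv}X\subseteq\operatorname{ri}\operatorname{conv}\gamma,$$
which misses $S$. As $N$ was arbitrary, the Helly number is infinite. ∎

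*Remark 9.* Lemma 5 fails in dimension three. For a small rational $\eta>0$, let
$$S=\{(x,y,z)\in[0,1]^3:\ y\geq x^2\ \text{ or }\ x^4y\geq(1-\eta^2)x^6+(z-x^3)^2\}.$$
For $x>0$, put $w=z/x^3$. The second condition then reads $y\geq h(x,z)$, where $h=(1-\eta^2)x^2+x^2(w-1)^2$.

Since $h(\lambda x,\lambda^3z)=\lambda^2h(x,z)$, definiteness of the Hessian of $h$ depends only on $(w,\eta)$. The Hessian is positive definite at $(w,\eta)=(1,0)$, and so for $|w-1|<2\eta$ if $\eta$ is small. Where $|w-1|>\eta$ or $x=0$, the second condition implies the first. Thus $S$ is locally a union of two convex sets at every point with $x>0$, and its part with $x=0$ is convex. So $S$ has no hollow arc.

However, $S$ contains the curve $c(t)=(t,(1-\eta^2)t^2,t^3)$. If $S$ were a finite union of convex sets, one of them would contain $c(t)$ for a sequence of positive $t$ tending to $0$. Fix one member $t'$ of the sequence, and consider $(1-\mu)c(t)+\mu c(t')$ with $\mu=(t/t')^3$. As $t\to0$, these points have $y/x^2\to1-\eta^2$ and $w\to2$, so they eventually leave $S$.

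## IV. Polynomial-time case

We now turn Theorem 4 into an algorithm. The bound on components means that a binary search only ever has to follow a constant number of branches.

**Theorem 10.** *Let $S\subseteq\mathbb{R}^d$ be closed, semialgebraic and defined over $\mathbb{Q}$, with no hollow arc. Then $\mathrm{LP}(S)$ is in $\mathbf{P}$. The running time remains polynomial if only the format of $S$ is fixed and its coefficients are part of the input.*

*Proof.* Let $K=\pi(Q)$. We may assume that $K$ and $S$ are non-empty. The vertices of $K$ have polynomial bit size [20], so $K\subseteq[-B,B]^d$ for some $B$ of polynomial bit size.

We first bound the distance from $K$ to $S$ in the maximum norm. By Carathéodory's theorem, it equals the distance from $S$ to the convex hull of some $d+1$ vertices of $K$. It is therefore the unique solution of a fixed first-order formula with rational parameters of polynomial size. Eliminating quantifiers before substituting the parameters shows that it is a root of a non-zero rational polynomial of polynomial size. Hence we can compute $\varepsilon=2^{-\mathrm{poly}}$ such that this distance is either $0$ or greater than $\varepsilon$.

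Cover $[-B,B]$ by $2^L-1$ consecutive closed intervals of length $\varepsilon$, called *cells*, where $L$ is polynomial. The algorithm maintains an explicit polytope $P\supseteq K$, initially $[-B,B]^d$, which only ever shrinks.

For cells $J_1,\dots,J_k$, put $Z=J_1\times\dots\times J_k\times\mathbb{R}^{d-k}$. The procedure $\mathrm{Clear}(J_1,\dots,J_k)$ either halts the algorithm and accepts, or returns with $S\cap P\cap Z=\emptyset$.

If $k=d$, there are three cases.

1. If $Z$ misses $S$, return.
2. If $Z$ meets both $S$ and $K$, accept. This is correct by the choice of $\varepsilon$.
3. Otherwise $Z$ misses $K$. Use Farkas' lemma to find a linear inequality which holds on $K$ and fails throughout $Z$. Add it to $P$ and return.

If $k<d$, let $A$ denote the projection of the current set $S\cap P\cap Z$ to coordinate $k+1$. Keep a list of *runs* of consecutive cells, initially the single run of all cells. Repeat the following $L$ times.

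1. Discard every run which is disjoint from $A$.
2. For each remaining run, call $\mathrm{Clear}(J_1,\dots,J_k,J)$ on its middle cell $J$. Then replace the run by the two runs on either side of $J$.

At all times, every cell outside the listed runs is disjoint from $A$. After $L$ rounds all runs are empty, so $A=\emptyset$ and the procedure returns.

The algorithm calls $\mathrm{Clear}$ with $k=0$ and rejects if that call returns. This is correct, since then $S\cap K\subseteq S\cap P=\emptyset$.

It remains to bound the running time. Any two runs are separated by a cell disjoint from $A$. So the runs which survive the first step of a round meet different components of $A$. As $P\cap Z$ is convex, Theorem 4 shows that there are fewer than $N$ of them. Each call thus makes at most $NL$ recursive calls, and there are $O((NL)^d)$ calls in total.

Each added inequality is computed by linear programming from $Q$, $\pi$ and $Z$ alone, so $P$ has polynomial size throughout. All tests involving $S$ are existential sentences in $d$ variables, which take polynomial time by Theorem 2(2). ∎

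The constant $N$ comes from repeated use of Ramsey's theorem and is very large. It appears only in the analysis, and the algorithm need not know it.

## V. Hardness for NP

This section gives the matching lower bound.

**Theorem 11.** *Let $S\subseteq\Sigma_d$ be closed, semialgebraic and defined over $\mathbb{Q}$. If $S$ has a hollow arc, then $\mathrm{Reach}(S)$ is $\mathbf{NP}$-hard, even for acyclic IMCs.*

We first encode 3-SAT in a polygon which crosses a parabola exactly when the formula is satisfiable. We then show that $S$, suitably viewed, looks like a parabola.

**Lemma 12.** *Given a 3-CNF formula with $m\geq1$ clauses, put $\kappa=1/(8m)$. One can construct in polynomial time an acyclic IMC $\mathcal{G}$, with targets labelled by points $z_1,z_2,\ldots\in\mathbb{Q}^2$, such that the convex set*
$$\Pi=\Big\{\sum_ip_i(M)z_i:M\in[\mathcal{G}]\Big\}$$
*contains $(0,1)$ and has the following property. The maximum of $x^2-y$ over $(x,y)\in\Pi$ is $\kappa$ if the formula is satisfiable, and at most $-\kappa$ otherwise.*

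*Proof.* A *program* is a list of functions of a real variable $t$. Each is a rational affine function, the maximum of two earlier functions, or a non-negative rational combination of earlier functions.

Let $a_1,\dots,a_r$ be positive rationals with $a_k\geq\sum_{l>k}a_l$, and let $A=\{\sum_k\pm a_k\}$. Put $u_0=t$ and $u_k=|u_{k-1}|-a_k$. The set $A$ is symmetric, and its elements with leading term $+a_1$ are non-negative. By induction, $\operatorname{dist}(t,A)=|u_r|$. Summing the differences $u_{k-1}^2-u_k^2$ gives
$$t^2-\operatorname{dist}(t,A)^2=\sum_{k=1}^r\big(2a_k|u_{k-1}|-a_k^2\big).$$
Define $B_k=|u_{k-1}|+\sum_{l<k}B_l$. Then
$$B_1=\max(t,-t),\qquad B_{k+1}=\max\Big(2B_k-a_k,\ a_k+2\sum_{l<k}B_l\Big),$$
and
$$\sum_ka_k|u_{k-1}|=\sum_k\Big(a_k-\sum_{l>k}a_l\Big)B_k.$$
So $t^2-\operatorname{dist}(t,A)^2$ has a program of polynomial size. The same holds for a rational translate $c+A$, by substituting $t-c$ for $t$ and adding $2ct-c^2$.

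Identify the assignments to the $n$ variables of the formula with the integers $0,\dots,2^n-1$. Those satisfying a given literal on bit $j$ form a translate of $\{\sum_{k\neq j}\pm2^{k-1}\}$, where $0\leq k<n$. Let $A_C$ be the set of assignments satisfying a clause $C$. Taking the maximum over its literals gives a program for $t^2-\operatorname{dist}(t,A_C)^2$. We therefore have a program $f_1,\dots,f_L$ ending in
$$f_L(t)=\max\Big(-1,\ \kappa+t^2-\frac1m\sum_C\operatorname{dist}(t,A_C)^2\Big).$$

If the formula is satisfiable, then $\max_t(f_L(t)-t^2)=\kappa$. If not, the assignment nearest to any given $t$ violates some clause $C$, and then $\operatorname{dist}(t,A_C)\geq1/2$. In this case $f_L(t)-t^2\leq-\kappa$ for all $t$.

We now convert the program into an IMC. For fixed $t$, let a target labelled $(x,y)$ pay $2tx-y$. The *value* of a vertex is its greatest expected payment. In an acyclic IMC, values are given by backward induction, and a single refinement attains all of them.

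Let $W\geq1$ be an integer bounding the sum of the coefficients in each combination of the program. Create a target $o$ labelled $(0,0)$. For each $g$, create a vertex $v_g$ of value $W^{L-g}f_g(t)$ as follows.

- If $f_g$ is affine, $v_g$ is a target with the appropriate label.
- If $f_g=\sum_lc_lf_l$, then $v_g$ moves to each $v_l$ with probability $c_lW^{l-g}$, and otherwise to $o$.
- If $f_g=\max(f_l,f_{l'})$, then $v_g$ has $[0,1]$-edges to two new vertices. The first moves to $v_l$ with probability $W^{l-g}$, and otherwise to $o$. The second does the same for $l'$.

Take $v_L$ as the initial vertex. Then $\Pi$ is convex by Lemma 1, and $\max_\Pi(2tx-y)=f_L(t)$ for every $t$. Since $x^2=\max_t(2tx-t^2)$, we get
$$\max_\Pi(x^2-y)=\max_t\big(f_L(t)-t^2\big).$$
Finally, choosing the branch for the constant $-1$ at $v_L$ gives the point $(0,1)$. ∎

A hollow arc need not be planar. Theorem 4 nevertheless lets us work in the plane.

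**Lemma 13.** *Let $S$ be as in Theorem 11, with a hollow arc. There are a closed square $U\subseteq\mathbb{R}^2$ centred at the origin, a continuous semialgebraic function $g$ on its side with $|g(x)-x^2|\leq C|x|^3$ for some $C$, and affine maps $\alpha_1,\dots,\alpha_k:U\to\Sigma_d$ with real algebraic coefficients, such that the sets $\Phi(v)=\operatorname{conv}\{\alpha_1(v),\dots,\alpha_k(v)\}$, for $v\in U$, satisfy:*

1. *$\bigcup_{v\in X}\Phi(v)$ is convex for every convex $X\subseteq U$;*
2. *$\Phi(x,y)$ meets $S$ if $y=g(x)$;*
3. *$\Phi(x,y)$ misses $S$ if $y>g(x)$.*

*Proof.* By Theorem 4, some planar shadow $\varphi(S\cap D)$ has a hollow arc $\beta$. We may take $D\subseteq\Sigma_d$. After passing to a subarc, $\beta=\varphi\circ\gamma$ for an arc $\gamma\subseteq S$ lying in the relative interior of a face of $D$. Replace $D$ by that face. Shrinking $D$ only shrinks the shadow, so $\beta$ stays hollow as long as $D$ contains $\gamma$.

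As $\beta$ is not straight, it is regular with non-zero curvature at some interior parameter $t_0$. Take $\gamma(t_0)$ as the origin of the affine hull of $D$, and $\beta(t_0)$ as the origin of the plane. The numerator of $\varphi$ is then linear, and it has rank two. So in suitable linear coordinates $(u,w)$, with $u\in\mathbb{R}^2$,
$$\varphi(u,w)=\frac{u}{1+b\cdot u+c\cdot w}.$$
Shrink $D$ and $\gamma$ around the origin, and compose $\varphi$ with $v\mapsto v/(1-b\cdot v)$. This is locally a projective bijection, so it preserves hollowness and non-zero curvature. We may thus assume $b=0$.

After a linear change of $u$, the arc $\beta$ is, near $t_0$, the graph of a Nash function $g(x)=x^2+O(x^3)$. All points near the origin and strictly above this graph lie in the interior of $\operatorname{conv}\beta$, and hence outside the shadow.

Let $w_1,\dots,w_k$ be the vertices of a small cube $Y$ centred at $0$ in $w$-space. If $D$ is planar, $Y$ is a point. Put $\alpha_j(v)=((1+c\cdot w_j)v,\,w_j)$. Then
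$$\Phi(v)=\{(u,w):w\in Y,\ \varphi(u,w)=v\},$$
and this set lies in $D$ for all $v$ in a small square $U$. Properties 1 and 3 follow. If $U$ is small enough, every point of the graph in $U$ equals $\beta(t)$ for a $t$ so near $t_0$ that the $w$-part of $\gamma(t)$ lies in $Y$. Then $\gamma(t)\in\Phi(\beta(t))$, which is property 2.

Property 1 need only be checked for segments $X$. So once $k$ and the format of $g$ are fixed, all the requirements are first-order conditions on the coefficients. By Theorem 2(1), these can be taken real algebraic. ∎

*Proof of Theorem 11.* Fix the data of Lemma 13, which depend only on $S$. Distances are in the maximum norm. By Theorem 2(5), there are constants $c,\nu>0$ with
$$\operatorname{dist}(\Phi(x,y),S)\geq c\,(y-g(x))^\nu\qquad\text{for }(x,y)\in U,\ y\geq g(x).\tag{3}$$

Given a 3-CNF formula, construct $\mathcal{G}$ and $\Pi$ by Lemma 12. Let $R\geq1$ be an integer of polynomial bit size with all labels in $[-R,R]^2$. Put $\sigma(x,y)=(hx,h^2y)$, where $h=2^{-\mathrm{poly}}$ is small enough that $\sigma([-R,R]^2)\subseteq U$ and $ChR^3\leq\kappa/2$. For $(x,y)\in\Pi$, the height of $\sigma(x,y)$ above the graph of $g$ satisfies
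$$\big|\,\big(h^2y-g(hx)\big)-h^2(y-x^2)\,\big|\leq h^2\kappa/2.\tag{4}$$
Choose also $\eta=2^{-\mathrm{poly}}$ with $\eta<c(h^2\kappa/2)^\nu$.

The IMC $\mathcal{M}$ has an initial vertex with $[0,1]$-edges to $k$ disjoint copies of $\mathcal{G}$. In copy $j$, the target labelled $z_i$ becomes an ordinary vertex with edges to $t_1,\dots,t_d$. These edges carry rational intervals of length at most $\eta$ containing the respective coordinates of $\alpha_j(\sigma z_i)\in\Sigma_d$. The intervals are computable in polynomial time, since the coefficients of the $\alpha_j$ are fixed algebraic numbers.

Consider the refinements in which these vertices use exactly the distributions $\alpha_j(\sigma z_i)$. By Lemma 13(1), their outcomes form the set
$$K=\operatorname{conv}\bigcup_j\alpha_j(\sigma\Pi)=\bigcup_{v\in\Pi}\Phi(\sigma v).$$
Every outcome of $\mathcal{M}$ is within distance $\eta$ of $K$.

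Suppose the formula is satisfiable. Then $y-x^2$ takes the values $1$ and $-\kappa$ on $\Pi$. By (4), the convex set $\sigma\Pi$ has points on both sides of the graph of $g$, and hence a point on it. So $K$ meets $S$ by Lemma 13(2).

Suppose it is unsatisfiable. Then by (4), all of $\sigma\Pi$ lies at height at least $h^2\kappa/2$ above the graph. By (3), $\operatorname{dist}(K,S)>\eta$, so no outcome of $\mathcal{M}$ lies in $S$. ∎

## VI. The dichotomy and its consequences

We can now assemble the main result.

**Theorem 14.** *Let $S\subseteq\mathbb{R}^d$ be closed, semialgebraic and defined over $\mathbb{Q}$.*

1. *$\mathrm{LP}(S)$ is $\mathbf{NP}$-complete if $S$ has a hollow arc, and is in $\mathbf{P}$ otherwise.*
2. *If $S\subseteq\Sigma_d$, the same holds for $\mathrm{Reach}(S)$.*
3. *Given a formula for $S$, it is decidable whether $S$ has a hollow arc.*

*Proof.* For membership of $\mathrm{LP}(S)$ in $\mathbf{NP}$, guess $d+1$ vertices of $Q$ and test, by Theorem 2(2), whether the convex hull of their images meets $S$. This is correct by Carathéodory's theorem. Together with Lemma 1 and Theorems 10 and 11, it gives part 2 and the upper bounds of part 1.

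For hardness in part 1, choose a rational $d$-simplex containing the hollow arc and identify it affinely with $\Sigma_{d+1}$. The part $S'$ of $S$ inside this simplex has a hollow arc, and $\mathrm{Reach}(S')$ reduces to $\mathrm{LP}(S)$ by Lemma 1.

For part 3, we show that both answers are semi-decidable. By the proof of Theorem 4, $S$ has no hollow arc if and only if, for some $N>d$,
$$\forall x_1,\dots,x_N\in S:\quad S\cap\bigcap_i\operatorname{conv}\{x_j:j\neq i\}\neq\emptyset.$$
For each $N$ this is a first-order sentence.

By Theorem 2(4), $S$ has a hollow arc if and only if there is an injective semialgebraic map $\gamma:[0,1]\to S$ such that $\operatorname{ri}\operatorname{conv}\gamma([a,b])$ misses $S$ whenever $a<b$. For each format of $\gamma$, this too is a first-order sentence. We test the two lists of sentences alternately until one is true. ∎

Since Theorem 10 is uniform in the coefficients, the dichotomy extends to objective functions whose threshold is part of the input.

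**Corollary 15.** *Fix a continuous semialgebraic function $F:\Sigma_d\to\mathbb{R}$ defined over $\mathbb{Q}$. Consider deciding, given an absorbing IMC and $\tau\in\mathbb{Q}$, whether $F(p(M))\geq\tau$ for some refinement $M$. This problem is $\mathbf{NP}$-complete if $\{F\geq\tau\}$ has a hollow arc for some rational $\tau$, and is in $\mathbf{P}$ otherwise.*

*Proof.* The sets $\{F\geq\tau\}$ are closed and have bounded format. Apply Theorems 10 and 11. Membership in $\mathbf{NP}$ is as in Theorem 14. ∎

For instance, with three targets, deciding $p_1p_2\geq\tau$ is in $\mathbf{P}$, whereas deciding $p_1p_2\leq\tau$ is $\mathbf{NP}$-complete.

Finally, we return to AIMCs. A constant number of uncertain edges gives a polynomial algorithm [9]. Unless $\mathbf{P}=\mathbf{NP}$, a constant number of equality constraints does not.

**Corollary 16.** *Fix $k\geq1$. Consider AIMCs with at most $k$ equality constraints whose underlying IMC is absorbing. Deciding whether some refinement reaches a given target with probability at least a given rational $\tau$ is $\mathbf{NP}$-complete. It is hard already for acyclic AIMCs with one constraint and $\tau=1/4$.*

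*Proof.* For membership, extend the polytope of Lemma 1. For each source $u$ of a constrained edge, add variables $\delta(u,\cdot)$ forming an admissible distribution. The equality constraints and the threshold are now linear. It remains to require $f(u,v)=\delta(u,v)f(u)$ for the at most $2k$ constrained edges. A solution yields a refinement by using $f(u,\cdot)/f(u)$ where $f(u)>0$, and $\delta(u,\cdot)$ at the remaining constrained sources. So the problem reduces to $\mathrm{LP}(S)$ for a fixed closed $S\subseteq\mathbb{R}^{6k}$.

For hardness, take an acyclic IMC with targets $t_1,t_2,t_3$. Make $t_1$ an ordinary vertex with $[0,1]$-edges to $t_2$ and $t_3$. Add a new initial vertex $s'$ with $[0,1]$-edges to $s$ and $t_3$, and impose the single constraint $\delta(s',t_3)=\delta(t_1,t_2)$.

If $x$ is this common value and $p$ is the outcome of the original IMC, then $t_2$ is reached with probability $(1-x)(p_1x+p_2)$. With $\tau=1/4$, we have thus reduced from $\mathrm{Reach}(S)$ for the closed set
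$$S=\{p\in\Sigma_3:(1-x)(p_1x+p_2)\geq1/4\text{ for some }x\in[0,1]\}.$$
When $p_1\geq p_2$ and $p_1>0$, the maximum over $x$ is $(p_1+p_2)^2/(4p_1)$. Hence the arc $(u^2,\,u-u^2,\,1-u)$, for $u\in[1/2,1]$, lies in $S$. In the relative interior of its convex hull we have $p_1\geq p_2$ and $p_1>(p_1+p_2)^2$, so the maximum there is below $1/4$. The arc is therefore hollow, and Theorem 11 applies. ∎

## References

[1] G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12, 2012.

[2] A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27, 2017.

[3] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

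[5] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] M. Bodirsky, P. Jonsson and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4), 2012.

[7] B. Bukh, J. Matoušek and G. Nivasch. Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics*, 182, 2011.

[8] T. Chen, T. Han and M. Kwiatkowska. On the complexity of model checking interval-valued discrete time Markov chains. *Information Processing Letters*, 113, 2013.

[9] V. Chonev. Reachability in augmented interval Markov chains. arXiv:1701.02996, 2017.

[10] K. Etessami, M. Kwiatkowska, M. Y. Vardi and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

[11] A. J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319, 1979.

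[12] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. In *CCC*, 2021.

[13] L. Hutschenreiter, C. Baier and J. Klein. Parametric Markov chains: PCTL complexity and fraction-free Gaussian elimination. In *GandALF*, 2017.

[14] B. Jonsson and K. G. Larsen. Specification and refinement of probabilistic processes. In *LICS*, 1991.

[15] S. Junges, J.-P. Katoen, G. A. Pérez and T. Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 119, 2021.

[16] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9, 1996.

[17] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1, 1991.

[18] A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv preprint, 2018.

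[19] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation*, 13, 1992.

[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
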